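\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\isdef}{\stackrel{\textrm{def}}{=}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}

\title{A short analysis of von Neumann's rejection method\\ in the random bit model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2015, Devroye and Gravel adapted the rejection method to a source of fair bits. They proved that their quadtree algorithm samples any Riemann-integrable density on the unit cube to within $\epsilon$, and they bounded its expected cost. We give a short, self-contained proof of this theorem and of its extension to the real line, for the same algorithms and with smaller bounds on the number of bits. Both results follow from the fact that at most two cells of a one-dimensional grid can straddle an interval. We also show that their supplementary bound for monotone densities, which we recover in dimension one, fails in higher dimensions, and we correct it.
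\end{abstract}

\section{Introduction}

This note concerns the cost of von Neumann's rejection method \cite{vN} when randomness comes as independent fair bits. Knuth and Yao \cite{KY} showed that the best expected number of bits for a discrete law is within two of its entropy. A random vector with a density $f$ on $\mathbb{R}^d$ can only be approximated. An output $X_\epsilon$ is called an \emph{$\epsilon$-approximation} if it can be coupled with a vector $X$ of density $f$ so that $\|X-X_\epsilon\|_\infty\le\epsilon$ almost surely. When $\lfloor X\rfloor$ has finite entropy, such an output costs on average at least $\mathcal{E}(f)+d\log_2(1/\epsilon)-d$ bits, where $\mathcal{E}(f)\isdef\int f\log_2(1/f)$ \cite{DG1}. We quote this for comparison only.

Devroye and Gravel \cite{DG} designed a rejection algorithm that uses an oracle for the infimum and supremum of $f$ on rectangles. Their main result \cite[Theorems 2 and 3]{DG} is that it is correct for all Riemann-integrable densities on $[0,1]^d$, and that it needs $d\log_2(1/\epsilon)+O(1)$ expected bits when the gaps between the dyadic Riemann sums are summable. Their Theorem 4 treats the real line. For the cube, they count quadtree cells and invoke a general theorem on bisection, proved by applying Kraft's inequality to the subtrees of a possibly infinite tree. For the line, they write $f$ as a mixture over the accepting rectangles, apply the theorem of Han and Hoshi \cite{HH} to each component, recombine the entropies by Jensen's inequality, and appeal to a limit theorem of Csisz\'ar \cite{Cs}.

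None of these tools is needed below. We feed the algorithm the binary digits of the points of von Neumann's exact method, and follow one point. The coupling is then built in, and the last phase on the cube has a trivial deterministic bound. Each of the two remaining loops is controlled by a single inequality, (\ref{eq:T}) or (\ref{eq:S}), and both inequalities come from the lemma of section \ref{sec:bis}. The mixture disappears because the bound in (\ref{eq:S}) is the same for every accepting rectangle.

One clause of \cite{DG} cannot be proved as stated. Part 1 of their Theorem 3, on densities monotone in one coordinate, is false for every $d\ge2$ (Appendix \ref{app}). We prove it for $d=1$ and give a substitute for $d\geq 2$.

The ingredients have precedents. Revealing the digits of a uniform variable on demand is an old device; see Karney \cite{Ka} and, for discrete rejection, Brassard, Devroye and Gravel \cite{BDG}. The observation in Lemma \ref{lem}(i) is used by Watanabe and Han \cite[proof of Theorem 4]{WH} for the interval algorithm of \cite{HH}. Li and El Gamal \cite{LE} truncate a geometric tail as in Lemma \ref{lem}(ii). Inequality (\ref{eq:T}) is essentially the estimate that \cite{DG} reaches by counting, and the diagonal argument for monotone densities appears in Langevin and Waese-Perlman \cite[Proposition 1]{LW}. Our contribution is the reduction of the whole analysis to these elementary facts.

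\section{Bisection of an interval}\label{sec:bis}

To \emph{bisect} a closed interval is to replace it by its left or right closed half, according to one fair bit. Let $Y$ be uniform on an interval $D$, and take as bits the binary digits of the relative position of $Y$ in $D$. After $k$ bisections we hold $D_k$, the one of the $2^k$ equal pieces of $D$ that contains $Y$. (We ignore the null event that $Y$ is an endpoint of a piece.) A piece \emph{straddles} a set $K$ if it meets $K$ but is not contained in $K$.

\begin{lemma}\label{lem}
\begin{enumerate}
\item[(i)] For every interval $K$ and every $k\ge0$, we have $\PP\{D_k\text{ straddles }K\}\le 2/2^k$.
\item[(ii)] If $0<p\le a$, then $\sum_{k\ge0}\min\{p,a/2^k\}\le p\,(\log_2(a/p)+2)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem}]
The pieces that meet $K$ are consecutive, and all except possibly the first and the last lie in $K$. This gives (i). For (ii), write $n=\lceil\log_2(a/p)\rceil=\log_2(a/p)+\theta$. The sum is at most
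\[
np+\sum_{k\ge n}\frac{a}{2^k}=p\Big(\log_2\frac ap+\theta+2^{1-\theta}\Big),
\]
and the convex function $\theta+2^{1-\theta}$ equals $2$ at both ends of $[0,1]$.
\end{proof}

\section{Rejection for densities with compact support}\label{sec:compact}

Let $f$ be a Riemann-integrable density on $[0,1]^d$, let $C\isdef\sup f$, and let $R_0\isdef[0,1]^d\times[0,C]$. Write $I_k^+$ and $I_k^-$ for the upper and lower Riemann sums of $f$ on the grid of closed cubes of side $2^{-k}$. Then $I_k^+-I_k^-\to0$. Set
\[
\mathcal{A}(f)\isdef\sum_{k\ge0}(I_k^+-I_k^-)\in[0,\infty],
\]
and let $\log_2^+=\max\{0,\log_2\}$.

Algorithm \ref{alg:cube} is Algorithm 4 of \cite{DG}.\footnote{The pseudocode there interchanges the words ``accept'' and ``reject''; we follow the accompanying text. Our proofs are unchanged if the rejection test is made strict.} Its first oracle call also supplies $C$. The rectangles at which a trial can end are the \emph{leaves} of the quadtree. They have disjoint interiors.

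\begin{algorithm}[h]
\caption{Quadtree rejection on $[0,1]^d$ (Devroye and Gravel \cite{DG})}\label{alg:cube}
\begin{algorithmic}[1]
\STATE Start a trial with $R\leftarrow R_0$. \COMMENT{We write $R=Q\times[y^-,y^+]$.}
\STATE Obtain $\inf_Qf$ and $\sup_Qf$ from the oracle.
\STATE If $y^+\le\inf_Qf$, accept $R$ and go to line 6.
\STATE If $y^-\ge\sup_Qf$, reject $R$ and go to line 1.
\STATE Bisect all $d+1$ sides of $R$ and go to line 2.
\STATE While the side of $Q$ exceeds $2\epsilon$, bisect all $d$ sides of $Q$.
\RETURN the center of $Q$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cube}
Let $f$ be a Riemann-integrable density on $[0,1]^d$, and let $\epsilon>0$.
\begin{enumerate}
\item Up to null sets, the accepting leaves partition the part of $R_0$ below the graph of $f$, and the rejecting leaves partition the part above it. Algorithm \ref{alg:cube} halts almost surely and returns an $\epsilon$-approximation.
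\item The expected number of oracle calls is at most $4C+\mathcal{A}(f)$, and the expected number of bits is at most
\[
(d+1)\big(3C+\mathcal{A}(f)\big)+d+d\log_2^+\Big(\frac1{2\epsilon}\Big).
\]
\item If $f$ is monotone in each coordinate, then part 2 also holds with $\mathcal{A}(f)$ replaced by $C\log_2\frac{d+1}2$, which is zero for $d=1$.
\end{enumerate}
\end{theorem}

\begin{remark}
The bound on oracle calls in part 2 is that of \cite{DG}. The bound on bits given there is $(d+1)(4C+\mathcal{A}(f))+3+d\log_2^+\frac1{2\epsilon}$, which follows from ours because $C\ge1$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:cube}]
Let $(Z_i,Y_i)$, $i\ge1$, be independent and uniform on $R_0$. Drive the bisections of trial $i$, and those of line 6 if that trial accepts, by the digits of the coordinates of $(Z_i,Y_i/C)$. No digit is read twice, so the bits are independent and fair. The current rectangle always contains $(Z_i,Y_i)$.

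Consider one trial, with point $(Z,Y)$. For every $k\geq0$, let $Q_k\times D_k$ be the rectangle containing this point after $k$ rounds of bisection. Let $T$ be the first $k$ at which that rectangle passes the test of line 3 or line 4. The interval $K=[\inf_{Q_k}f,\sup_{Q_k}f]$ depends only on $Z$, and its expected length is $I_k^+-I_k^-$. If $T>k$, then $D_k$ meets $K$, so either $Y\in K$ or $D_k$ straddles $K$. Conditioning on $Z$ and using Lemma \ref{lem}(i), we get
\begin{equation}\label{eq:T}
\PP\{T>k\}\le\frac{I_k^+-I_k^-}{C}+\min\Big\{1,\frac2{2^k}\Big\}.
\end{equation}

\emph{Part 1.} The right side of (\ref{eq:T}) tends to zero, so almost every point of $R_0$ lies in a leaf. Accepting leaves lie in $\{y\le f(x)\}$, rejecting leaves lie in $\{y\ge f(x)\}$, and the graph of $f$ is null. This gives the partition. It also shows that, almost surely, trial $i$ accepts exactly when $Y_i\le f(Z_i)$, which is von Neumann's test. Since $\PP\{Z_i\in B,\,Y_i\le f(Z_i)\}=\frac1C\int_Bf$ for Borel sets $B$, the number $N$ of trials is geometric with mean $C$, and $X=Z_N$ has density $f$. The output is the center of a cube of side at most $2\epsilon$ that contains $X$.

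\emph{Part 2.} Summing (\ref{eq:T}) over $k\ge0$ gives $\EE(T)\le\mathcal{A}(f)/C+3$. Let $T_i$ be the value of $T$ for $(Z_i,Y_i)$. It is independent of the event $\{N\ge i\}$, so
\begin{equation}\label{eq:sum}
\EE\Big(\sum_{i=1}^NT_i\Big)=\sum_{i\ge1}\PP\{N\ge i\}\,\EE(T)=C\,\EE(T)\le3C+\mathcal{A}(f).
\end{equation}
Trial $i$ uses $T_i+1$ oracle calls and $(d+1)T_i$ bits, and line 6 never uses more than $d\lceil\log_2^+\frac1{2\epsilon}\rceil$ bits. Both bounds follow.

\emph{Part 3.} After reflections, we may take $f$ nonincreasing in each coordinate. Group the $2^{(d+1)k}$ rectangles of level $k$ into diagonals, along which all $d+1$ indices increase together. Each diagonal starts on one of the $d+1$ lower faces of $R_0$, so there are at most $(d+1)2^{dk}$ of them. If a rectangle with upper corner $(x,y)$ fails the acceptance test, then $y>f(x)$, and all later rectangles on its diagonal pass the rejection test. Thus at most one rectangle per diagonal fails both tests, and $\PP\{T>k\}\le\min\{1,(d+1)/2^k\}$. Lemma \ref{lem}(ii) gives $\EE(T)\le3+\log_2\frac{d+1}2$, which we insert in (\ref{eq:sum}).
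\end{proof}

\section{Rejection for densities with non-compact support}\label{sec:line}

Let $f$ and $g$ be densities on $\mathbb{R}$, with $f$ bounded by a multiple of $g$. Let $G^{-1}:[0,1]\to[-\infty,\infty]$ be the quantile function of $g$, and put $\tilde f=(f/g)\circ G^{-1}$, with any convention on the null set where this is undefined. As in \cite{DG}, we assume that $G^{-1}$ can be evaluated, that $\tilde f$ is Riemann-integrable, and that the oracle is available for $\tilde f$. Since $G^{-1}$ carries the uniform law to the law with density $g$,
\[
\int_{\{u:\,G^{-1}(u)\in B\}}\tilde f(u)\,\mathrm{d}u=\int_Bf(x)\,\mathrm{d}x
\]
for all Borel sets $B$. So $\tilde f$ is a density, and $G^{-1}(U)$ has density $f$ whenever $U$ has density $\tilde f$.

\begin{algorithm}[h]
\caption{Rejection followed by inversion (Devroye and Gravel \cite{DG})}\label{alg:line}
\begin{algorithmic}[1]
\STATE Run the trials of Algorithm \ref{alg:cube} for $\tilde f$ until a rectangle $R=[u_1,u_2]\times[y^-,y^+]$ is accepted.
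\STATE While $G^{-1}(u_2)-G^{-1}(u_1)>2\epsilon$, bisect $[u_1,u_2]$.
\RETURN $\big(G^{-1}(u_1)+G^{-1}(u_2)\big)/2$.
\end{algorithmic}
\end{algorithm}

By (\ref{eq:sum}), line 1 costs at most $2(3\sup\tilde f+\mathcal{A}(\tilde f))$ expected bits, whatever $\epsilon$ is. Let $S$ be the number of bits used in line 2. For $h>0$, define
\[
J_j=[jh,(j+1)h),\qquad p_j=\int_{J_j}f,\qquad H(h)\isdef\sum_{j\in\mathbb{Z}}p_j\log_2\frac1{p_j}.
\]

\begin{theorem}\label{thm:line}
Algorithm \ref{alg:line} halts almost surely and returns an $\epsilon$-approximation. For all $0<h\le2\epsilon$,
\[
\EE(S)\le H(h)+3.
\]
If $H(2)<\infty$ and $\mathcal{E}(f)>-\infty$, then, as $\epsilon\downarrow0$,
\[
\EE(S)\le\log_2\Big(\frac1\epsilon\Big)+\mathcal{E}(f)+2+o(1).
\]
\end{theorem}

\begin{remark}
Theorem 4 of \cite{DG} consists of the first bound with $h=2\epsilon$, and the second with $5$ in place of the additive constant $2$.
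\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:line}]
Use the coupling of the previous proof, and drive line 2 by the unread digits of $U=Z_N$. Then $X=G^{-1}(U)$ has density $f$. Given the accepted leaf $R$, the variable $U$ is uniform on the base of $R$. Let $D_k$ now denote the piece of this base that contains $U$ after $k$ bisections.

The set $K_j=\{u:G^{-1}(u)\in J_j\}$ is an interval because $G^{-1}$ is monotone, and $D_k\subseteq K_j$ forces $S\le k$. Hence, if $S>k$ and $X\in J_j$, then $D_k$ straddles $K_j$. By Lemma \ref{lem}(i), this has conditional probability at most $2/2^k$ for every $R$. Therefore
\begin{equation}\label{eq:S}
\PP\{S>k,\ X\in J_j\}\le\min\Big\{p_j,\frac2{2^k}\Big\}.
\end{equation}
Letting $k\to\infty$ for each $j$ shows that $S<\infty$ almost surely. The output is then the midpoint of an interval of length at most $2\epsilon$ that contains $X$. Summing (\ref{eq:S}) over $k$ by Lemma \ref{lem}(ii), and then over $j$, gives $\EE(S)\le H(h)+3$.

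The asymptotic behavior of $H(h)$ is classical (R\'enyi \cite{Re}, Csisz\'ar \cite{Cs}), and the half we need follows from Fatou's lemma. Take $h=2/\lceil1/\epsilon\rceil\le2\epsilon$, so that the grid of mesh $h$ refines the grid of mesh $2$. Let $f_h$ be the histogram equal to $p_j/h$ on $J_j$, and let $\varphi$ be the histogram of mesh $2$. We integrate over $\{\varphi>0\}$, off which $f$ and $f_h$ vanish almost everywhere. As $\varphi$ is constant on each $J_j$,
\[
c\isdef\int f\log_2\frac1\varphi=\int f_h\log_2\frac1\varphi=H(2)+1<\infty,
\]
and so
\[
H(h)+\log_2h=\int f_h\log_2\frac1{f_h}=c-\int f_h\log_2\frac{f_h}\varphi .
\]
The last integrand is at least $-\varphi$, because $t\log_2t\ge-1$. Also, $f_h\to f$ almost everywhere by Lebesgue's differentiation theorem. Fatou's lemma gives
\[
\limsup_{\epsilon\downarrow0}\big(H(h)+\log_2h\big)\le c-\int f\log_2\frac f\varphi=\mathcal{E}(f).
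\]
Finally, $\log_2(1/h)=\log_2(1/\epsilon)-1+o(1)$.
\end{proof}

\section{Conclusion and outlook}

Inequalities (\ref{eq:T}) and (\ref{eq:S}) give termination when $k\to\infty$, and they give the cost when summed over $k$. Little is lost in (\ref{eq:T}). If $Y$ lies in the interior of $K$, then no rectangle of level at most $k$ can end the trial, and so $\mathcal{A}(f)\le C\,\EE(T)\le\mathcal{A}(f)+3C$. A finite expected cost for densities with $\mathcal{A}(f)=\infty$ therefore requires a different algorithm.

\appendix

\section{Monotone densities in dimension two or more}\label{app}

Part 1 of \cite[Theorem 3]{DG} asserts that if $f$ is nonincreasing in at least one coordinate, then Algorithm \ref{alg:cube} uses on average at most $4C$ oracle calls and $4C(d+1)+3+d\log_2^+\frac1{2\epsilon}$ bits. Let $d\ge2$ and $n\ge1$, and define
\[
f(x)=\begin{cases}2&\text{if $\lfloor2^nx_2\rfloor$ is even,}\\0&\text{otherwise.}\end{cases}
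\]
This is a Riemann-integrable density with $C=2$. It is constant, hence nonincreasing, in $x_1$. It takes both values on every dyadic cube of level less than $n$, so $T\ge n$ in every trial. The expected numbers of oracle calls and bits are thus at least $2(n+1)$ and $2n(d+1)$. For large $n$, both asserted bounds fail.

Even when $f$ is monotone in every coordinate, the logarithmic growth in part 3 of Theorem \ref{thm:cube} cannot be avoided. Let $f=2$ on $\{x_1+\cdots+x_d\le d/2\}$ and $f=0$ on the rest of the cube. The sum $W$ of the coordinates of the center of $Q_k$ has mean $d/2$ and variance at most $d/12$. If $|W-d/2|<d/2^{k+1}$, then $f$ takes both values on $Q_k$, and so $T>k$. Chebyshev's inequality gives $\PP\{T>k\}\ge1-4^k/(3d)$. Summing over all $k\geq0$ with $4^k\le d$, we obtain
\[
\EE(T)\ge\frac12\log_2d-\frac49 .
\]

\end{document}
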